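# Exact Regret Bounds for Order-Free Prediction with Partial Models

Claude

*Autonomous unpublished manuscript*

## 1 Order-Free Prediction

Consider a stream of examples $z_n=(x_n,y_n)$. The context $x_n$ comes from a countable set $\mathcal X$ and is revealed first. We then forecast the label $y_n\in\{-1,1\}$. We identify a forecast with its mean $q\in[-1,1]$, so that it gives the label $y$ probability $(1+qy)/2$.

A full theory is a map $\tau:\mathcal X\to[-1,1]$. Given a prior $w$ on full theories, the Bayesian forecast is

$$q_n=\frac{\sum_\tau w(\tau)\,\tau(x_n)\prod_{m<n}(1+\tau(x_m)y_m)}{\sum_\tau w(\tau)\prod_{m<n}(1+\tau(x_m)y_m)}.$$

This forecast has two useful properties. On every sequence, its log loss exceeds that of $\tau$ by at most $\ln(1/w(\tau))$. It is also unchanged when the past examples are shuffled.

Call a predictor **order-free** if its forecast is a function $q(S,x)$ of the multiset $S$ of past examples and the current context $x$. This covers every prior over full theories, and every rule that refits a model from scratch on the unordered dataset. There is no limit on computation. A randomised order-free rule can be replaced by its mean without increasing its expected loss, so we consider only deterministic rules.

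We will show that the two properties conflict once theories may abstain. For the worst class of $N$ partial theories, the best regret bound that an order-free predictor can guarantee on all sequences is about $2^{N-1}\ln N$. A predictor that uses the order can guarantee $\ln N$.

## 2 Partial Theories

A partial theory is a map $\pi:\mathcal X\to[-1,1]\cup\{\emptyset\}$. It is *active* at $x$ if $\pi(x)\ne\emptyset$. All theories in this paper read only the current context, so they give a predictor no reason of their own to look at the order.

We compare a predictor with $\pi$ in two ways. The first is its regret,

$$\operatorname{Reg}(\pi)=\sup\sum_{n:\,\pi(x_n)\neq\emptyset}\ln\frac{1+\pi(x_n)y_n}{1+q_ny_n},$$

where the supremum is over finite sequences in which $\pi$ gives no observed label probability zero.

For the second, let an environment be any random process producing a finite or infinite sequence of examples. Say that $\pi$ is *true* in it if $\mathbb E[y_n\mid z_{<n},x_n]=\pi(x_n)$ whenever $\pi$ is active. The total squared error in probability is

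$$\operatorname{Err}(\pi)=\sup\ \mathbb E\sum_{n:\,\pi(x_n)\neq\emptyset}\Big(\frac{q_n-\pi(x_n)}2\Big)^2,$$

where the supremum is over environments in which $\pi$ is true. Pinsker's inequality gives $2\operatorname{Err}(\pi)\le\operatorname{Reg}(\pi)$.

Burgess and Cohen [1] forecast with a weighted average of the active theories, using the weights

$$w(\pi\mid z_{<n})=w(\pi)\prod_{m<n:\,\pi(x_m)\ne\emptyset}\frac{1+\pi(x_m)y_m}{1+q_my_m}.\tag{E1}$$

These weights always sum to one, so $\operatorname{Reg}(\pi)\le\ln(1/w(\pi))$. Their convergence theorem follows from this inequality. The rule and its regret bound go back to the specialist algorithm of Freund, Schapire, Singer and Warmuth [2].

The rule is not order-free, because (E1) contains its own earlier forecasts. Proposition 1 of [1] nevertheless represents it as a Bayesian mixture, by letting each inactive theory copy the mixture. This is the abstention trick of Chernov and Vovk [3]. The theories completed in this way depend on the whole ordered history. Burgess and Cohen also caution against reading the weights as probabilities that the theories are true.

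## 3 Research Question

Could some better rule treat the evidence as an unordered dataset, as an ordinary Bayesian does, and keep the guarantees? The table gives the answer for the worst class of $N$ partial theories.

| Guarantee required for every theory | Rule (E1), uniform prior | Best order-free predictor |
|---|---|---|
| Regret on all sequences | at most $\ln N$ | exactly $\sum_{k=1}^N\binom{N-1}{k-1}\ln k$ |
| Regret up to length $T$, with $N\le2\log_2T$ | $O(\ln\ln T)$ | $\Omega(T/\ln^2T)$ |
| Error when the theory is true | at most $\frac12\ln N$ | between $(N-1)/4$ and $8N$ |

There is one obvious order-free method: run an independent Bayesian for each possible set of active theories. Blum and Lykouris [4] use this construction for overlapping groups, and note its exponential cost. Our main theorem says that no order-free predictor has better worst-case guarantees, for any pattern of overlaps and any way of favouring some theories over others.

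The closest lower bounds I know are those of Jacobsen and Cutkosky [5]. They concern dynamic regret, for learners given by an odd, monotone function of the summed gradients. The preprint [6] studies when gradient updates are order-invariant. Alon, Hanneke, Holzman and Moran [7] show that completing a class of partial concepts can greatly increase its complexity, in a setting where the data stay inside the target's domain. Here the predictor may be any function of the multiset.

Let $\mathcal A$ be a family of nonempty subsets of $\{1,\dots,N\}$. A class $\{\pi_1,\dots,\pi_N\}$ has *type* $\mathcal A$ if, in every context, the set of active indices is empty or belongs to $\mathcal A$. Given a prior $w_A$ on each $A\in\mathcal A$, put

$$B_i(w)=\sum_{A\in\mathcal A:\ i\in A}\ln\frac1{w_A(i)}.$$

Define a particular class $\mathcal M_{\mathcal A}$ of this type as follows. Its contexts are pairs $(A,k)$, with $A\in\mathcal A$ and $k\ge2$ an integer. With $s_i=1/i$, its theories are

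$$\pi_i(A,k)=\begin{cases}s_i/k&\text{if }i\in A,\\ \emptyset&\text{otherwise.}\end{cases}$$

**Theorem 1:**

*(a) For every class of type $\mathcal A$ and all priors $(w_A)$, some order-free predictor has $\operatorname{Reg}(\pi_i)\le B_i(w)$ for all $i$.*

*(b) If an order-free predictor has finite regret against every theory in $\mathcal M_{\mathcal A}$, then there are priors $(w_A)$ such that*

$$\operatorname{Reg}(\pi_i)\ \ge\ 2\operatorname{Err}(\pi_i)\ \ge\ B_i(w)\qquad\text{for all }i.$$

For (a), when the active set is $A$, use the Bayesian forecast with prior $w_A$ on the past examples whose active set was also $A$. The regret against $\pi_i$ on these examples is at most $\ln(1/w_A(i))$. Summing over $A$ proves the claim.

The idea of (b) is this. Suppose the forecast at one context responds to data from a second context, and some theory is active at the first but not the second. Data from the second context do not count towards that theory's regret. The environment can use them to push the forecast up just before negative labels and down just before positive ones. An order-free predictor cannot tell which way round this cycle is being run. To keep its regret finite, it has to stop sharing data between the two contexts.

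Extracting a profit from a cycle is a familiar argument for path independence in market making [8]. Our datasets only grow and never return to an earlier state, so we will run the cycle in the label frequencies, with a random phase.

We need some notation. Fix a finite set of contexts $\mathcal X_0$, a rate $\rho>0$ and start times $c_x\ge0$. For continuous time $t$, let

$$\Lambda_x(t)=\max(t-c_x,0),\qquad m_t=\rho\sum_{x\in\mathcal X_0}\Lambda_x(t).$$

For a vector of biases $\theta\in[-1,1]^{\mathcal X_0}$, the *source* $\theta$ emits the examples $(x,y)$ as independent Poisson processes, at rate $\rho(1+\theta_xy)/2$ from time $c_x$ onwards. Write $\mathbb E_\theta$ for expectation under this source, $S_t$ for the multiset emitted by time $t$, and $q_t(x)=q(S_t,x)$. The expected size of $S_t$ is $m_t$. An integral from $c_x$ to $b$ is zero if $b<c_x$.

**Lemma 1:** *Let $0<\delta\le1/2$. Let $D$ be the set of contexts in $\mathcal X_0$ where $\pi$ is active, and suppose $|\pi|\le\delta$ on $D$. Let $q$ be order-free with $\operatorname{Reg}(\pi)\le R$. Then the following hold for every $b>0$.*

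*(a) For every $\theta\in[-\delta,\delta]^{\mathcal X_0}$,*

$$\rho\sum_{x\in D}\int_{c_x}^b\mathbb E_\theta[q_t(x)^2]\,dt\le8(R+4\delta^2m_b).$$

*(b) Let $\theta^r=\theta^0+rv$ and $\tilde\theta^r=\tilde\theta^0+r\tilde v$, for $0\le r\le1$, be segments in $[-\delta,\delta]^{\mathcal X_0}$ whose coordinates in $D$ agree for all $r$. Then*

$$\left|\rho\sum_{x\in D}v_x\int_0^b\frac{\Lambda_x(t)}t\int_0^1(\mathbb E_{\theta^r}-\mathbb E_{\tilde\theta^r})[q_t(x)]\,dr\,dt\right|\le16\delta(R+3\delta^2m_b).$$

*Proof.* We have $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, and $\ln(1+s)\le s-s^2/4$ for $|s|\le1$. The regret on one example therefore satisfies

$$\ln\frac{1+\pi y}{1+qy}\ge\pi y-\pi^2-qy+\frac{q^2}4.\tag{E2}$$

Let $\theta(t)$, for $t>0$, be a path in $[-\delta,\delta]^{\mathcal X_0}$ such that each $a_x(t)=\Lambda_x(t)\theta_x(t)$ is 1-Lipschitz. Consider the moving source that emits $(x,y)$ at rate $\rho(1+a_x'(t)y)/2$ from time $c_x$ onwards. Its counts at time $t$ are independent Poisson variables with means $\rho\Lambda_x(t)(1+\theta_x(t)y)/2$. So $S_t$ has exactly the law it has under the fixed source $\theta(t)$. Since $q$ is order-free, so does $q_t(x)$. Hence

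$$
\begin{aligned}
R&\underset{(1)}\ge\rho\sum_{x\in D}\int_{c_x}^b\Big(\pi(x)a_x'(t)-\pi(x)^2+\mathbb E_{\theta(t)}\big[\tfrac14q_t(x)^2-q_t(x)a'_x(t)\big]\Big)dt\\
&\underset{(2)}\ge-2\delta^2m_b+\rho\sum_{x\in D}\int_{c_x}^b\mathbb E_{\theta(t)}\big[\tfrac14q_t(x)^2-q_t(x)a'_x(t)\big]dt.
\end{aligned}\tag{E3}
$$

Step (1) sums (E2) over the arrivals in $D$ up to time $b$ and takes expectations, using that Poisson arrivals are independent of the past. Step (2) uses $|\pi(x)|\le\delta$ and $|a_x(b)|\le\delta\Lambda_x(b)$.

For (a), keep $\theta(t)$ constant and use $q^2/4-q\theta_x\ge q^2/8-2\delta^2$.

For (b), let $\gamma$ be the curve of period 4 that takes the values $\theta^0,\theta^1,\tilde\theta^1,\tilde\theta^0$ at $0,1,2,3$ and is linear between consecutive integers. Then $|\gamma'_x|\le2\delta$. For a phase $\phi$, take

$$\theta(t)=\gamma\Big(\phi+\frac{\ln t}{4\delta}\Big).$$

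For almost every $t>c_x$,

$$a_x'(t)=\theta_x(t)+\frac{\Lambda_x(t)}{4\delta t}\,\gamma_x'\Big(\phi+\frac{\ln t}{4\delta}\Big).$$

Thus $|a'_x|\le\delta+1/2\le1$, and (E3) applies. Since $q^2/4-q\theta_x\ge-\delta^2$, it gives

$$-\frac{\rho}{4\delta}\sum_{x\in D}\int_0^b\frac{\Lambda_x(t)}t\,\mathbb E_{\theta(t)}[q_t(x)]\,\gamma_x'\Big(\phi+\frac{\ln t}{4\delta}\Big)dt\le R+3\delta^2m_b.$$

Now average over $\phi\in[0,4]$. For $x\in D$, the derivative $\gamma_x'$ equals $v_x,0,-v_x,0$ on the four sides of the loop. At each fixed $t$, the average of $\mathbb E_{\theta(t)}[q_t(x)]\gamma'_x$ is therefore

$$\frac{v_x}4\int_0^1(\mathbb E_{\theta^r}-\mathbb E_{\tilde\theta^r})[q_t(x)]\,dr.$$

This bounds the expression in (b) from one side. Exchanging the two segments bounds it from the other. ∎

Now fix a predictor as in Theorem 1(b), and a number $L>0$. List $\mathcal A$ as $A_1,\dots,A_J$ in order of nondecreasing size. For $\varepsilon=1/k$, use the contexts $(A_j,k)$, the rate $\rho=\varepsilon^{-2}$, and the start times $(j-1)L$. We abbreviate the context $(A,k)$ to $A$. The limits below are taken as $\varepsilon\to0$ with everything else fixed.

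Fix $A\in\mathcal A$, with start time $c$. Its *stage* consists of the times $c+\sigma$ with $0<\sigma\le L$. Let $n_+$ and $n_-$ count the examples $(A,1)$ and $(A,-1)$ by time $c+\sigma$, and put

$$u_\sigma=q_{c+\sigma}(A)/\varepsilon,\qquad Z_\sigma=\varepsilon(n_+-n_-).$$

Write $\mathbb E_{h,s}$ for the source with bias $\varepsilon h$ at $A$ and bias $\varepsilon s$ at every other context. If $\delta$ is a constant multiple of $\varepsilon$, then $\delta^2m_{JL}=O(1)$. So Lemma 1(a), applied to any theory in $A$, gives

$$\int_0^L\mathbb E_{h,s}[u_\sigma^2]\,d\sigma=O(1),\tag{E4}$$

uniformly for $h$ and $s$ in bounded sets.

We also need the usual local Gaussian approximation. Suppose the bias at $A$ is $\varepsilon s$. Then

$$\mathbb E\,e^{\lambda Z_\sigma}=\exp\big(\sigma\varepsilon^{-2}(\cosh\lambda\varepsilon-1+\varepsilon s\sinh\lambda\varepsilon)\big).$$

So $Z_\sigma$ converges in law to $\mathcal N(s\sigma,\sigma)$, and each of its exponential moments is bounded uniformly in $\sigma\le L$. Define

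$$\ell_{h,s}=\Big(\frac{1+\varepsilon h}{1+\varepsilon s}\Big)^{n_+}\Big(\frac{1-\varepsilon h}{1-\varepsilon s}\Big)^{n_-},\qquad e_{h,s}(\sigma,z)=e^{(h-s)z-(h^2-s^2)\sigma/2}.$$

The first is the likelihood ratio for changing the bias at $A$ from $\varepsilon s$ to $\varepsilon h$. Since $\varepsilon^2(n_++n_-)\to\sigma$ in probability, a Taylor expansion of $\ln\ell_{h,s}$ shows that $\ell_{h,s}-e_{h,s}(\sigma,Z_\sigma)\to0$ in probability. Moreover,

$$\mathbb E\,\ell_{h,s}^4=\exp\Big(\sigma\varepsilon^{-2}\sum_{y=\pm1}\frac{1+\varepsilon sy}2\Big[\Big(\frac{1+\varepsilon hy}{1+\varepsilon sy}\Big)^4-1\Big]\Big)=O(1),$$

because the terms of order $\varepsilon$ in the sum cancel. By uniform integrability,

$$\mathbb E\big[(\ell_{h,s}-e_{h,s}(\sigma,Z_\sigma))^2\big]\to0,\tag{E5}$$

and the left side is bounded uniformly for $\sigma\le L$ and $h$ in a bounded set.

The next lemma says that, given the data at $A$, the mean forecast at $A$ ignores the other contexts' biases in the limit.

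**Lemma 2:** *For every $s\in\mathbb R$ and every bounded continuous $g:[0,L]\times\mathbb R\to\mathbb R$,*

$$\Delta(g):=\int_0^L(\mathbb E_{s,s}-\mathbb E_{s,0})\big[u_\sigma\,g(\sigma,Z_\sigma)\big]\,d\sigma\longrightarrow0.$$

*Proof.* Contexts listed after $A$ have no data during its stage, so their biases are irrelevant. If $A'$ is listed before $A$, then $|A'|\le|A|$ and $A'\ne A$, so there is some $j\in A\setminus A'$.

Apply Lemma 1(b) to $\pi_j$. Along both segments, let the bias at $A$ run from $\varepsilon h_0$ to $\varepsilon h_1$ and hold all other biases constant. Let the segments differ only at $A'$, where one has bias $\varepsilon s$ and the other has bias $0$. Changing the earlier contexts one at a time in this way gives, for all $b\le L$ and $h_0<h_1$,

$$\int_0^b\frac\sigma{c+\sigma}\int_{h_0}^{h_1}(\mathbb E_{h,s}-\mathbb E_{h,0})[u_\sigma]\,dh\,d\sigma=O(\varepsilon).$$

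For $s'\in\{s,0\}$ we have $\mathbb E_{h,s'}[u_\sigma]=\mathbb E_{s,s'}[u_\sigma\ell_{h,s}]$. By Cauchy–Schwarz, (E4) and (E5), replacing $\ell_{h,s}$ by $e_{h,s}$ changes the integral by $o(1)$. Hence $\Delta(\tilde g)\to0$ for every $\tilde g$ in the linear span $G$ of the functions

$$\mathbf 1[\sigma\le b]\,\frac\sigma{c+\sigma}\int_{h_0}^{h_1}e_{h,s}(\sigma,z)\,dh.$$

We claim that $G$ is dense in $L^2(\nu)$, where $\nu(d\sigma,dz)=d\sigma\,\mathcal N(s\sigma,\sigma)(dz)$. Suppose $f$ is orthogonal to $G$, and put

$$\hat f(\sigma,h)=\int f(\sigma,z)\,e_{h,s}(\sigma,z)\,\mathcal N(s\sigma,\sigma)(dz).$$

Then $\frac{\sigma}{c+\sigma}\hat f$ integrates to zero over every rectangle, so $\hat f=0$ almost everywhere. For almost every $\sigma$, the function $\hat f(\sigma,\cdot)$ is continuous and so vanishes identically. Up to a shift and a positive factor, it is the two-sided Laplace transform of the signed measure $f(\sigma,z)\mathcal N(s\sigma,\sigma)(dz)$. Uniqueness of that transform gives $f=0$ almost everywhere, proving the claim.

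Finally, for $\tilde g\in G$, the difference $g-\tilde g$ is continuous in $z$ and grows at most exponentially. Cauchy–Schwarz, (E4) and the convergence of $Z_\sigma$ with bounded exponential moments give

$$\limsup_{\varepsilon\to0}|\Delta(g)|=\limsup_{\varepsilon\to0}|\Delta(g-\tilde g)|\le C\|g-\tilde g\|_{L^2(\nu)},$$

where $C$ does not depend on $\tilde g$. By density, the right side can be made arbitrarily small. ∎

*Proof of Theorem 1(b).* We first show that the predictor pays the full cost of learning within the stage of $A$.

Let $\beta$ be a prior on $A$. Consider drawing $I\sim\beta$ and observing $Z\sim\mathcal N(s_I\sigma,\sigma)$. The posterior mean of $s_I$ is the bounded continuous function

$$\mu(\sigma,z)=\frac{\sum_i\beta_is_i\,e_{s_i,0}(\sigma,z)}{\sum_i\beta_i\,e_{s_i,0}(\sigma,z)}.$$

Let $\operatorname{mmse}(\sigma)$ be its mean squared error. We use the following identity of Guo, Shamai and Verdú [9]. If a random variable takes finitely many values, then its minimum mean squared error in Gaussian noise, integrated over the signal-to-noise ratio $\sigma$, is twice its entropy in nats. The $s_i$ are distinct, so

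$$\int_0^\infty\operatorname{mmse}(\sigma)\,d\sigma=2H(\beta).\tag{E6}$$

Below, $\mu$ and $e_{s_i,0}$ are evaluated at $(\sigma,Z_\sigma)$.

$$
\begin{aligned}
\sum_i\beta_i\int_0^L\mathbb E_{s_i,s_i}[(u_\sigma-s_i)^2]\,d\sigma
&\underset{(1)}\ge\sum_i\beta_i\int_0^L\mathbb E_{s_i,s_i}\big[(\mu-s_i)^2+2(u_\sigma-\mu)(\mu-s_i)\big]d\sigma\\
&\underset{(2)}=\sum_i\beta_i\int_0^L\mathbb E_{s_i,0}\big[(\mu-s_i)^2+2(u_\sigma-\mu)(\mu-s_i)\big]d\sigma+o(1)\\
&\underset{(3)}=\int_0^L\Big(\operatorname{mmse}(\sigma)+2\,\mathbb E_{0,0}\Big[(u_\sigma-\mu)\sum_i\beta_ie_{s_i,0}\,(\mu-s_i)\Big]\Big)d\sigma+o(1)\\
&\underset{(4)}=\int_0^L\operatorname{mmse}(\sigma)\,d\sigma+o(1).
\end{aligned}
$$

Step (1) expands the square and drops $(u_\sigma-\mu)^2$. Step (2) applies Lemma 2 with $g=\mu-s_i$. The terms without $u_\sigma$ depend only on the data at $A$, so they do not change. Step (3) uses the Gaussian limit for the first term. For the second, it changes measure by $\ell_{s_i,0}$ and then uses (E4) and (E5). In step (4), the inner sum is zero by the definition of $\mu$.

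We now add up the stages, writing $u^A_\sigma$ for $u_\sigma$. Run the source with bias $\varepsilon s_i$ at every context until time $JL$. The theory $\pi_i$ is true in this environment. Counting errors at each $A$ only during its own stage, and using $\rho\varepsilon^2=1$, we obtain

$$2\operatorname{Err}(\pi_i)\ge\frac12\sum_{A\ni i}\int_0^L\mathbb E_{s_i,s_i}[(u^A_\sigma-s_i)^2]\,d\sigma.$$

Take any $\alpha_1,\dots,\alpha_N\ge0$, and write $\alpha(A)=\sum_{i\in A}\alpha_i$. Multiply this inequality by $\alpha_i$ and sum over $i$. For each $A$ with $\alpha(A)>0$, use the stage bound with $\beta_i=\alpha_i/\alpha(A)$. Letting $\varepsilon\to0$ and then $L\to\infty$, (E6) gives

$$\sum_i\alpha_i\cdot2\operatorname{Err}(\pi_i)\ \ge\ \sum_{A\in\mathcal A}\sum_{i\in A}\alpha_i\ln\frac{\alpha(A)}{\alpha_i}\ =\ \inf_w\sum_i\alpha_iB_i(w).\tag{E7}$$

Terms with $\alpha_i=0$ are zero, and the infimum is over strictly positive priors.

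Let $K$ be the set of $r\in\mathbb R^N$ for which some $w$ satisfies $r_i\ge B_i(w)$ for all $i$. It is convex because $-\ln$ is convex. It is closed because the priors form a compact set and each $B_i$ is lower semicontinuous. If $(2\operatorname{Err}(\pi_i))_i$ were outside $K$, some linear functional $\alpha$ would be strictly smaller there than its infimum on $K$. Increasing a coordinate never leaves $K$, so $\alpha\ge0$. This contradicts (E7). ∎

**Theorem 2:**

*(a) The least $R$ such that every class of $N$ partial theories has an order-free predictor with all regrets at most $R$ is*

$$\sum_{k=1}^N\binom{N-1}{k-1}\ln k=(1+o(1))\,2^{N-1}\ln N.$$

*(b) There is a countable class of partial theories for which no order-free predictor has finite regret against every member.*

*Proof.* For (a), let $\mathcal A$ contain every nonempty subset. Theorem 1(a) with uniform priors attains the stated value. On $\mathcal M_{\mathcal A}$, any order-free predictor with finite regrets has

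$$\max_i\operatorname{Reg}(\pi_i)\underset{(1)}\ge\frac1N\sum_A\sum_{i\in A}\ln\frac1{w_A(i)}\underset{(2)}\ge\frac1N\sum_A|A|\ln|A|\underset{(3)}=\sum_{k=1}^N\binom{N-1}{k-1}\ln k.$$

Step (1) averages Theorem 1(b) over $i$, step (2) is Jensen's inequality, and step (3) groups the sets by size. The asymptotic form holds because the binomial weights concentrate near $k=N/2$.

For (b), define $\pi_i(A,k)$ as before, but let $A$ be any finite nonempty set of positive integers. Suppose all regrets are finite. Apply Theorem 1(b) to the subsets of $\{1,\dots,N\}$, and keep only those containing both 1 and 2. Since $w_A(1)w_A(2)\le1/4$,

$$\operatorname{Reg}(\pi_1)+\operatorname{Reg}(\pi_2)\ge2^{N-2}\ln4.$$

This holds for every $N\ge2$, which is a contradiction. ∎

With thirty theories, the value in (a) exceeds $10^9$, while rule (E1) guarantees less than $3.5$.

## 4 Bounded Sequence Length

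The proof of Theorem 1 uses arbitrarily long sequences. If the length is bounded by $T$, the regret can still be nearly linear in $T$.

**Theorem 3:** *There is a constant $c_0>0$ such that, for every sufficiently large $T$, some class of at most $2\log_2T$ partial theories has the following property. Every order-free predictor suffers regret at least $c_0T/\ln^2T$ against one of these theories, on some sequence of length at most $T$.*

A predictor with small regret must respond to a bias shared by all contexts. We use Lemma 1, one coordinate at a time, to show that it must then respond almost as well to independent random biases. It has too little data to do so.

*Proof.* Let $d=\lfloor\log_2T\rfloor-1$, $M=2^d$ and $\varepsilon=1/(11000\,d)$. Assume $T$ is large enough that $M\varepsilon\ge1$. The context set is $\mathcal X=\{0,1\}^d$. Two theories are always active, and predict $\varepsilon$ and $-\varepsilon$. For each of the $2d$ half-cubes $\{x:x_j=0\}$ and $\{x:x_j=1\}$, one more theory predicts $0$ there and is inactive elsewhere.

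Suppose an order-free predictor has regret at most $R=M\varepsilon^2/4$ against every theory, on all sequences of length at most $2M$. Since $2M\le T<4M$, it suffices to derive a contradiction.

Modify the predictor to output $0$ whenever $|S|\ge2M$. It remains order-free, and its regret against each half-cube theory is now at most $R$ at every length.

Use sources with $\rho=1$ and all start times zero, run until time 1. The number $n$ of examples is Poisson with mean $M$, so

$$\mathbb E\max(n-2M,0)\le\frac{\mathbb E(n-M)^2}{4M}=\frac14.$$

Each example after the first $2M$ adds at most $\varepsilon$ to the regret against an always-active theory. The expected regret against either of those theories is therefore at most $R+\varepsilon/4\le M\varepsilon^2/2$.

For $F:\mathcal X\to\{-1,1\}$ and $D\subseteq\mathcal X$, define the response

$$I_D(F)=\int_0^1\!\!\int_0^1\sum_{x\in D}F(x)\,\mathbb E_{(2+r)\varepsilon F}[q_t(x)]\,dt\,dr,$$

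and write $I=I_{\mathcal X}$. Let $F_j$ be a uniformly random sign function of the first $j$ coordinates. Throughout, $h=(2+r)\varepsilon\in[2\varepsilon,3\varepsilon]$, and Lemma 1 is used with $\delta=3\varepsilon$.

First consider $F_0$, which is constant. Apply (E2) to the theory $\varepsilon F_0$ under the source $hF_0$:

$$\frac{M\varepsilon^2}2\ge M(\varepsilon h-\varepsilon^2)-h\int_0^1\sum_xF_0(x)\,\mathbb E_{hF_0}[q_t(x)]\,dt.$$

Since $h\ge2\varepsilon$, this gives $I(F_0)\ge M\varepsilon/4$.

Next, suppose $F$ and $F'$ agree on a half-cube $D$. Lemma 1(b), with $v=\varepsilon F$, gives

$$|I_D(F)-I_D(F')|\le48(R+27M\varepsilon^2)=1308\,M\varepsilon^2.$$

We can generate $F_j$ by taking two independent copies of $F_{j-1}$, and using one on $\{x_j=0\}$ and the other on $\{x_j=1\}$. Applying the last bound to each half gives

$$\mathbb E\,I(F_j)\ge\mathbb E\,I(F_{j-1})-2616\,M\varepsilon^2.$$

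Finally consider $F_d$, whose values are independent fair signs. Let $\kappa$ be the sum of the labels seen at $x$ by time $t\le1$ under the source $hF_d$. Bayes' rule gives

$$\big|\mathbb E[F_d(x)\mid S_t]\big|=\tanh(|\kappa|\operatorname{artanh}h)\le|\kappa|h.$$

Since $\mathbb E\kappa^2=t+h^2t^2\le2$, this conditional mean has second moment at most $18\varepsilon^2$. Lemma 1(a), applied to two complementary half-cubes, bounds $\sum_x\int_0^1\mathbb E[q_t(x)^2]\,dt$ by $580\,M\varepsilon^2$. Conditioning on $S_t$ and using Cauchy–Schwarz, we get

$$\mathbb E\,I(F_d)\le\sqrt{18\cdot580}\;M\varepsilon^2\le103\,M\varepsilon^2.$$

Together, the three estimates give $M\varepsilon/4\le(103+2616d)M\varepsilon^2$. This implies $\varepsilon\ge1/(10876\,d)$, contrary to the choice of $\varepsilon$. ∎

I have not optimised the constant, and I do not know whether the power of $\ln T$ is the best possible.

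## 5 True Theories

**Tightness of Theorem 1:** The exponential lower bound on $\operatorname{Err}$ assumes that the predictor also has finite regret on all sequences. That assumption cannot be removed. If we ask only for small error when a theory is true, the cost of ignoring the order is linear in $N$. This is still exponentially larger than the bound for (E1).

**Theorem 4:**

*(a) Every countable class $\{\pi_1,\pi_2,\dots\}$ has an order-free predictor with $\operatorname{Err}(\pi_i)\le8i$ for all $i$.*

*(b) For every $N$, there is a class of $N$ partial theories on which every order-free predictor has $\operatorname{Err}(\pi_i)\ge(N-1)/4$ for some $i$.*

If the theories are listed by decreasing prior weight, then $i\le1/w(\pi_i)$. So for order-free predictors, the general bound $\ln(1/w(\pi))$ of [1] becomes $8/w(\pi)$, and uniform priors show that this is optimal up to a constant.

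*Proof of (a).* We use pairwise tests, following the idea of Birgé's T-estimators [10]. For $i\ne j$, let $P_{ij}$ be the likelihood that $\pi_i$ gives to the past labels at contexts where both $\pi_i$ and $\pi_j$ were active. Say that $j$ *challenges* $i$ if $j^{-4}P_{ji}\ge i^{-4}P_{ij}$. In every pair, at least one index challenges the other.

In context $x$, for each active $i$, let $r_i$ be the supremum of $|\pi_j(x)-\pi_i(x)|$ over its active challengers, or zero if it has none. The intervals $[\pi_i(x)-r_i,\pi_i(x)+r_i]$, together with $[-1,1]$, intersect pairwise. They are compact intervals, so they have a common point. Predict the least such point. This rule is order-free, and for each active $i$,

$$(q-\pi_i(x))^2\le\sum_{\substack{j\text{ active}\\ j\text{ challenges }i}}(\pi_j(x)-\pi_i(x))^2.\tag{E8}$$

Suppose $\pi_i$ is true, and fix $j\ne i$. Put $W=(i/j)^2\sqrt{P_{ji}/P_{ij}}$, so that $j$ challenges $i$ exactly when $W\ge1$. This quantity changes only on steps where both theories are active. On such a step, put

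$$\eta=1-\frac12\sum_{y=\pm1}\sqrt{(1+\pi_i(x)y)(1+\pi_j(x)y)}.$$

Given the past and $x$, the next value $W'$ has mean $W(1-\eta)$. The standard comparison of total variation with Hellinger distance gives $(\pi_j(x)-\pi_i(x))^2/4\le2\eta$.

Let $\psi(W)=W$ for $W\le1$, and $\psi(W)=1+\ln W$ otherwise. This function is nonnegative and concave, so

$$\mathbb E[\psi(W')\mid\text{past},x]\le\psi(W)-\psi'(W)W\eta\le\psi(W)-\eta\,\mathbf 1[W\ge1].$$

Telescoping shows that the expected sum of $\eta\,\mathbf 1[W\ge1]$ is at most $\psi(i^2/j^2)$. Therefore

$$\operatorname{Err}(\pi_i)\underset{(1)}\le2\sum_{j\ne i}\psi(i^2/j^2)\underset{(2)}=2\sum_{j<i}\Big(1+2\ln\frac ij\Big)+2\sum_{j>i}\frac{i^2}{j^2}\underset{(3)}\le8i.$$

Step (1) sums (E8) over time, and step (2) substitutes the definition of $\psi$. Step (3) bounds the two sums by integrals, giving $3i$ and $i$. ∎

*Proof of (b).* The contexts are the pairs $\{i,j\}$ with $i<j$. In this context $\pi_i$ predicts $1$, $\pi_j$ predicts $-1$, and all other theories are inactive. Each example thus records one theory beating another.

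Choose a uniformly random ordering $j_1,\dots,j_N$. In round $k=1,\dots,N-1$, present the examples "$j_l$ beats $j_k$" for all $l>k$, starting with $l=N$. The theory $j_N$ is correct whenever it is active.

At the start of round $k$, the multiset of past examples is determined by $j_1,\dots,j_{k-1}$. Given these indices and the context $\{j_k,j_N\}$, either member of the pair is equally likely to be $j_N$. Any order-free predictor therefore has expected squared error at least $1/4$ on this example. Summing over rounds, some fixed ordering gives error at least $(N-1)/4$ on the steps where its true theory is active. ∎

These are worst-case results, and they rely on environments that are not exchangeable. For exchangeable data, one can average the forecast of (E1) over all orderings of $S$. The result is order-free, and by Jensen's inequality its expected regret is at most $\ln(1/w(\pi))$.

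In general, the missing information can be supplied in a simple way. The weights (E1) are a symmetric function of the triples $(x_m,y_m,q_m)$. A predictor with partial theories can therefore forget the order of its data, provided it records what it forecast for each example. Theorems 1–4 show that the examples alone are not enough.
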